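\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\scap}{Cap}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[A Schwarz--Pick inequality for random caps]{A Schwarz--Pick Inequality for Intersections with Random Spherical Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

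\subjclass[2020]{Primary 60D05; Secondary 94A17}
\keywords{isoperimetric inequality, concentration of measure, entropy power, high-dimensional geometry}

\begin{abstract}
Let $A$ be a measurable set occupying at most half of the sphere $\Sph$, and intersect it with a randomly centered cap of angle $\omega\le\pi/2$. How does the size of the intersection at one angle constrain its size at another? We show that for large $m$ the $m$-th root of the measure of the intersection is, with high probability, uniformly close to a deterministic function of $\omega$, and that after an explicit change of variables this function is a monotone contraction of the hyperbolic metric. At this exponential scale the result gives all the constraints between the measure of $A$ and its intersections at two angles. The fastest possible decay of the intersection is attained by unions of randomly placed caps.
\end{abstract}

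\maketitle

\section{Introduction}

Let $\Sph\subseteq\R^m$ be the unit sphere, $\sigma$ its uniform probability measure, and $\bY$ a random point with law $\sigma$. All sets below are measurable. We write $\angle(\bx,\by)$ for the geodesic distance and
$$\scap(\by,\omega)=\{\bx\in\Sph:\angle(\bx,\by)\le\omega\}.$$
As in \cite{BOW}, a set has \emph{effective angle} $\theta$ if its measure is that of a cap of angle $\theta$. Since $\sigma(\scap(\by,\omega))^{1/m}\to\sin\omega$ uniformly on $[0,\pi/2]$, we measure intersections by
$$V_A(\by,\omega)=\sigma\big(A\cap\scap(\by,\omega)\big)^{1/m}.$$

The isoperimetric inequality tells us how large a random cap must be in order to meet $A$; see \cite{Ledoux}.

\begin{proposition}[Blowing-up Lemma]\label{P:blow}
Fix $\theta\in(0,\pi/2]$ and $\epsilon>0$. If $A_m\subseteq\Sph$ has effective angle $\theta$, then with probability tending to one, $\bY$ is within distance $\pi/2-\theta+\epsilon$ of $A_m$.
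\end{proposition}

Barnes, \"Ozg\"ur and Wu \cite{BOW}, motivated by their work on the relay channel \cite{WBO}, found how much of $A$ a larger cap must contain. For $\theta\in[0,\pi/2]$ and $\omega\in(0,\pi/2]$, put
$$D(\theta,\omega)=\left(1-\frac{\cos^2\theta}{\sin^2\omega}\right)_+^{1/2}.$$
A cap of angle $\theta$ typically fills a fraction $(D(\theta,\omega)+o(1))^m$ of $\scap(\bY,\omega)$. To exponential order, their theorem says that no set of the same measure fills less.

\begin{proposition}[Intersection Inequality \cite{BOW}]\label{P:BOW}
Fix $\theta,\omega\in(0,\pi/2]$ and $\epsilon>0$. If $A_m\subseteq\Sph$ has effective angle $\theta$, then with probability tending to one,
$$V_{A_m}(\bY,\omega)\ge\sin\omega\,D(\theta,\omega)-\epsilon.$$
\end{proposition}

In the other direction, Markov's inequality bounds $V_{A_m}(\bY,\omega)$ by $\sin\omega\sin\theta+\epsilon$, and $\sin\theta=D(\theta,\pi/2)$. Up to a small error, the intersection can therefore be written as $\sin\omega\,D(\theta,\kappa)$ with $\omega\le\kappa\le\pi/2$. In words, the density of $A$ in a random cap of angle $\omega$ equals the density that a cap of the same measure would have in a random cap of angle $\kappa$.

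We ask how $\kappa$ depends on $\omega$ for a single set $A$. The two bounds above do not prevent $\kappa$ from fluctuating with $\bY$. Nor do they prevent the intersection from collapsing from its largest to its smallest permitted value when $\omega$ is decreased slightly.

The answer is simplest in the coordinate
$$\xi(\omega)=\log\cot(\omega/2)=\artanh(\cos\omega).$$
Call a function $\kappa:(0,\pi/2]\to(0,\pi/2]$ \emph{admissible} if $\kappa(\pi/2)=\pi/2$ and
\begin{equation}\label{eq:adm}
0\le\xi(\kappa(\omega'))-\xi(\kappa(\omega))\le\xi(\omega')-\xi(\omega)\qquad\text{for all }0<\omega'\le\omega\le\pi/2.
\end{equation}
Our main result is that every set is described by such a function.

\begin{theorem}\label{T:main}
For every $\epsilon>0$ there is an $M(\epsilon)$ with the following property. If $m>M(\epsilon)$ and $A\subseteq\Sph$ has effective angle $\theta\le\pi/2$, then there is a deterministic admissible function $\kappa$ such that
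$$\PP\left(\sup_{0<\omega\le\pi/2}\big|V_A(\bY,\omega)-\sin\omega\,D(\theta,\kappa(\omega))\big|\le\epsilon\right)\ge1-\epsilon.$$
\end{theorem}

Admissibility says that $\cos\omega\mapsto\cos\kappa(\omega)$ is a nondecreasing map of $[0,1)$ that fixes $0$ and does not expand hyperbolic distances. This is the form of the Schwarz--Pick inequality, although no complex analysis is involved. Taking $\omega=\pi/2$ in \eqref{eq:adm} gives the analogue of the Schwarz lemma, $\kappa(\omega')\ge\omega'$, which is Proposition~\ref{P:BOW}.

A cap has $\kappa(\omega)=\omega$. Once the intersection at some angle is known to exceed that of a cap, different sets become extremal.

\begin{theorem}\label{T:sharp}
Fix $\theta\in(0,\pi/2)$ and $\omega_0,\kappa_0\in(0,\pi/2]$, and define $\kappa$ by
\begin{equation}\label{eq:ext}
\xi(\kappa(\omega))=\min\big\{(\xi(\omega)-\xi(\omega_0))_+,\ \xi(\kappa_0)\big\}.
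\end{equation}
There are sets $A_m\subseteq\Sph$, with effective angles tending to $\theta$, such that $V_{A_m}(\bY,\omega)\to\sin\omega\,D(\theta,\kappa(\omega))$ in probability, uniformly in $\omega\in(0,\pi/2]$. If $\kappa_0\le\pi/2-\theta$, they can be taken to be unions of congruent caps.
\end{theorem}

Given an admissible $\tilde\kappa$ and two angles $\omega_2<\omega_1$, choose $\kappa_0=\tilde\kappa(\omega_2)$ and $\xi(\omega_0)=\xi(\omega_1)-\xi(\tilde\kappa(\omega_1))$. Then \eqref{eq:ext} agrees with $\tilde\kappa$ at both angles. The two theorems therefore determine all possible limits of the triple
$$\big(\sigma(A)^{1/m},\ V_A(\bY,\omega_1),\ V_A(\bY,\omega_2)\big).$$
They also show exactly how much Proposition~\ref{P:blow} improves when one intersection is known to be large.

\begin{corollary}\label{C:blow}
Fix $\theta\in(0,\pi/2)$ and $0<\omega_1\le\kappa_1\le\pi/2$ with $\kappa_1>\pi/2-\theta$. Let $A_m$ have effective angles tending to $\theta$, and suppose that for every $\epsilon>0$,
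$$\liminf_{m\to\infty}\PP\big(V_{A_m}(\bY,\omega_1)\ge\sin\omega_1\,D(\theta,\kappa_1)-\epsilon\big)>0.$$
Then for every $\epsilon>0$, with probability tending to one, $\bY$ is within distance $\omega_*+\epsilon$ of $A_m$, where
$$\tan\frac{\omega_*}{2}=\frac{\tan(\omega_1/2)}{\tan(\kappa_1/2)}\,\tan\frac{\pi/2-\theta}{2}.$$
The angle $\omega_*$ cannot be replaced by a smaller one.
\end{corollary}

All of these statements concern exponential order, and we obtain no explicit bound on $M(\epsilon)$. We also do not claim that every admissible function occurs; there may be further constraints among three or more angles.

The concentration in Theorem~\ref{T:main} addresses a difficulty raised in \cite{BOW}. It is noted there that the logarithm of the intersection measure is too irregular for the concentration inequality for Lipschitz functions and, following van Handel, that this obstacle disappears if the cap is replaced by a heat kernel. Liu, Mohanty, Schramm and Yang \cite{LMSY} obtain finer concentration, around the mean, for sets that are not exponentially small. For exponentially small sets the mean can be far from typical, as a cap already shows. Bai, Wu and \"Ozg\"ur \cite{BWO} reproved Proposition~\ref{P:BOW} from an inequality for optimal transport with a mutual information constraint, and Aras and Courtade \cite{AC} proved general Gaussian comparisons for couplings under such constraints. We share the entropic viewpoint of these two papers. Their inequalities bound the optimal value for a given constraint, whereas \eqref{eq:adm} requires a sharp bound on a derivative.

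The proof has two main steps. The first is an entropy inequality, which yields \eqref{eq:adm} when the cap is replaced by an exponential weight. Exponential weights detect only the concave envelope of the exponent of the intersection, and the exponent itself need not be concave. The second step recovers it from the envelopes of subsets of $A$.

\section{Entropy Power of Tilted Product Measures}

The main tool for Theorem~\ref{T:main} is an inequality between the two conditional entropies of a pair of random vectors. For a random vector $\bX$ in $\R^m$ and side information $T$, the conditional entropy power is
$$N(\bX|T)=\frac1{2\pi e}\,e^{2h(\bX|T)/m},$$
where $h$ denotes differential entropy. We write $\succeq$ for the positive semidefinite order.

\begin{theorem}\label{T:CR}
Let $t>0$, and let $(\bX_1,\bX_2)$ have a density on $\R^m\times\R^m$ of the form $f_1(\bx_1)f_2(\bx_2)e^{t\langle\bx_1,\bx_2\rangle}$. Assume that the second moments and both conditional entropies are finite. Let $\Sigma$ be the $2\times2$ matrix with entries $\Sigma_{ij}=\frac1m\E\langle\bX_i,\bX_j\rangle$. Then
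\begin{equation}\label{eq:CR}
\begin{pmatrix}1/N(\bX_1|\bX_2)&-t\\-t&1/N(\bX_2|\bX_1)\end{pmatrix}\succeq\Sigma^{-1}.
\end{equation}
\end{theorem}

With normalized conditional Fisher informations on the diagonal, \eqref{eq:CR} would be the Cram\'er--Rao inequality. By Stam's inequality our diagonal entries are no larger, so \eqref{eq:CR} is stronger. Densities of this form are the optimizers in entropic optimal transport. In that setting the Cram\'er--Rao inequality was applied to the conditional laws in \cite{CP}, and derivatives in the regularization parameter were studied in \cite{CT}. The vector $\bW$ below is, up to scaling, an intermediate point of the associated Schr\"odinger bridge \cite{Leonard}. The idea of running two entropy representations in opposite time directions appears in \cite{CFM}.

We need the following consequence of two standard facts from estimation theory.

\begin{lemma}\label{L:mmse}
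Let $\E\|\bX\|^2$ and $h(\bX|T)$ be finite, let $\bZ$ be a standard Gaussian vector independent of $(\bX,T)$, and put
$$p(s)=\tfrac1m\E\big\|\bX-\E[\bX\,|\,T,\sqrt s\,\bX+\bZ]\big\|^2.$$
If $P>1/N(\bX|T)$, and $R$ is a bounded nonincreasing function on $(0,\infty)$ with $\inf R>0$, then
$$\int_0^\infty R(s)\Big(p(s)-\frac1{P+s}\Big)\,ds>0,$$
and the integral converges absolutely.
\end{lemma}

\begin{proof}
Write $\Delta(s)=p(s)-1/(P+s)$. The I-MMSE identity \cite{GSV}, applied conditionally on $T$, states that $I(\bX;\sqrt S\,\bX+\bZ\,|\,T)=\frac m2\int_0^Sp(s)\,ds$. The left side equals $\frac m2\log\big(S\,N(\bX+\bZ/\sqrt S\,|\,T)\big)$, and this entropy power decreases to $N(\bX|T)$ as $S\to\infty$. Hence
\begin{equation}\label{eq:area}
\lim_{S\to\infty}\int_0^S\Delta(s)\,ds=\log\big(P\,N(\bX|T)\big)>0.
\end{equation}

Next we recall the single crossing property \cite{GWSV}. An observation at level $s+\delta$ is equivalent to two observations with independent noises at levels $s$ and $\delta$. Using the second one to estimate linearly the error left by the first gives $p(s+\delta)\le p(s)/(1+\delta p(s))$. Thus $1/p(s)-s$ is nondecreasing, and there is an $s_0\in(0,\infty]$ such that $\Delta\ge0$ before $s_0$ and $\Delta\le0$ after $s_0$. With \eqref{eq:area} this gives absolute convergence, and $\int R\Delta\ge R(s_0)\int\Delta>0$, where $R(\infty)=\inf R$.
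\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:CR}]
Let $J$ be the matrix on the left of \eqref{eq:CR}. Suppose that the least eigenvalue of $J-\Sigma^{-1}$ is $-\delta<0$, with eigenvector $z=(z_1,z_2)$. Let $P_1,P_2$ be the diagonal entries of $J'=J+\delta I$. Then $J'z=\Sigma^{-1}z$. Moreover $J'\succeq\Sigma^{-1}$ is positive definite, so $P_1P_2>t^2$.

Take any $s_1,s_2>0$ with $s_1s_2=t^2$, and set
$$v=(\sqrt{s_1},\sqrt{s_2}),\qquad \bW=\sqrt{s_1}\,\bX_1+\sqrt{s_2}\,\bX_2+\bZ,$$
with $\bZ$ an independent standard Gaussian vector. In the joint density of $(\bX_1,\bX_2,\bW)$, the cross term from the Gaussian factor cancels $e^{t\langle\bx_1,\bx_2\rangle}$. Hence $\bX_1$ and $\bX_2$ are conditionally independent given $\bW$, and
$$\E[\bX_1|\bW]=\E[\bX_1|\bX_2,\bW]=\E[\bX_1|\bX_2,\sqrt{s_1}\,\bX_1+\bZ].$$
The same holds with the indices exchanged. Let $p_i$ be the function in Lemma~\ref{L:mmse} for $\bX_i$, with the other vector as side information. For any $k\in\R^2$, the least mean square error per coordinate in estimating $k_1\bX_1+k_2\bX_2$ from $\bW$ is then $k_1^2p_1(s_1)+k_2^2p_2(s_2)$.

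Choose $k_i=(P_i+s_i)z_i$, so that $k=(J'+vv^{\mathsf T})z=\Sigma^{-1}z+\langle v,z\rangle v$. The linear estimator $\langle v,z\rangle\bW$ has error per coordinate
$$\langle z,\Sigma^{-1}z\rangle+\langle v,z\rangle^2=\langle k,z\rangle=\frac{k_1^2}{P_1+s_1}+\frac{k_2^2}{P_2+s_2}.$$
Writing $\Delta_i(s)=p_i(s)-1/(P_i+s)$, we conclude that
$$z_1^2(P_1+s_1)^2\Delta_1(s_1)+z_2^2(P_2+s_2)^2\Delta_2(s_2)\le0.$$
Divide by $(P_2+s_2)^2$, integrate over $s_2$, and substitute $s_2=t^2/s_1$ in the first term. This gives
$$z_1^2\int_0^\infty t^2\Big(\frac{P_1+s}{t^2+P_2s}\Big)^2\Delta_1(s)\,ds+z_2^2\int_0^\infty\Delta_2(s)\,ds\le0.$$
Because $P_1P_2>t^2$, the weight in the first integral decreases from $P_1^2/t^2$ to $t^2/P_2^2$. Both integrals are therefore positive by Lemma~\ref{L:mmse}, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{T:main}}\label{S:proof}

We work with the variable $c=\cos\omega$. For $0<\lambda<1$ and $0\le w\le\lambda$, let
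$$H_\lambda(w)=\arcosh\sqrt{\frac{1-w}{1-\lambda}}.$$
This function is continuous and decreasing, and for $w<\lambda$,
\begin{equation}\label{eq:H}
H_\lambda'(w)=-\frac1{2\sqrt{(1-w)(\lambda-w)}}.
\end{equation}
Call a function $w:[0,1)\to[0,\lambda]$ \emph{$\lambda$-regular} if
\begin{equation}\label{eq:reg}
H_\lambda(w(c))\le H_\lambda(w(c_1))+(\artanh c-\artanh c_1)_+\qquad\text{for all }c,c_1\in[0,1).
\end{equation}
Equivalently, $H_\lambda(w(c))$ is nondecreasing and $1$-Lipschitz as a function of $\artanh c$. In particular, $\lambda$-regular functions are continuous.

Throughout, $\bG$ is a standard Gaussian vector in $\R^m$ and $\bg=\bG/\sqrt m$. We first treat exponential weights, for which the result is exact in every dimension.

\begin{lemma}\label{L:soft}
Let $0<\lambda<1$, and let $\Omega\subseteq\{\|\bx\|\le\sqrt m\}$ satisfy $0<\vol(\Omega)<(2\pi e\lambda)^{m/2}$. Put
$$f(t)=\frac1m\E\log\int_\Omega e^{t\langle\bx,\bG\rangle}d\bx-\frac12\log(2\pi e),\qquad w(c)=\frac{\inf_{t\ge0}e^{2(f(t)-tc)}}{1-c^2}.$$
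Then $w(0)=\vol(\Omega)^{2/m}/(2\pi e)$, and $w$ is $\lambda$-regular.
\end{lemma}

\begin{proof}
The function $f$ is smooth, with $f'(0)=0$ and $f''>0$. This gives the value of $w(0)$. It also shows that $t\mapsto c=f'(t)$ maps $[0,\infty)$ diffeomorphically onto an interval $[0,c_*)$, where $c_*\le\E\|\bg\|<1$.

Fix $t>0$. Given $\bG$, let $\bX$ have density proportional to $1_\Omega(\bx)e^{t\langle\bx,\bG\rangle}$. Then
$$c=\tfrac1m\E\langle\bX,\bG\rangle,\qquad N(\bX|\bG)=e^{2(f(t)-tc)}=(1-c^2)w(c).$$
The derivative of $f(t)-tc$ with respect to $c$ is $-t$, so
\begin{equation}\label{eq:wprime}
w'(c)=-2w(c)\Big(t-\frac c{1-c^2}\Big).
\end{equation}
Gaussian integration by parts gives
$$c=\frac tm\E\|\bX-\E[\bX|\bG]\|^2\le\frac tm\E\|\bX-c\bG\|^2\le t(1-c^2).$$
Hence $w'\le0$, and $w\le w(0)<\lambda$ on $[0,c_*)$.

Now apply Theorem~\ref{T:CR} to $(\bX,\bG)$. We have $h(\bX|\bG)\le h(\bX)\le\log\vol(\Omega)$, so all the entropies are finite and $N(\bG|\bX)=N(\bX|\bG)/N(\bX)\ge N(\bX|\bG)/\lambda$. Also $\E\|\bX\|^2\le m$. Therefore
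$$\begin{pmatrix}\frac1{(1-c^2)w}&-t\\-t&\frac\lambda{(1-c^2)w}\end{pmatrix}\succeq\begin{pmatrix}1&c\\c&1\end{pmatrix}^{-1}=\frac1{1-c^2}\begin{pmatrix}1&-c\\-c&1\end{pmatrix}.$$
The difference of the two sides has nonnegative determinant, which means that
\begin{equation}\label{eq:det}
w\,\Big|t-\frac c{1-c^2}\Big|\le\frac{\sqrt{(1-w)(\lambda-w)}}{1-c^2}.
\end{equation}
By \eqref{eq:H}, \eqref{eq:wprime} and \eqref{eq:det},
$$0\le\frac d{dc}H_\lambda(w(c))\le\frac1{1-c^2}\qquad(0<c<c_*).$$
As $c\uparrow c_*$ we have $t\to\infty$, so \eqref{eq:det} forces $w(c)\to0$. Since $(1-c^2)w(c)$ is nonincreasing by definition, $w=0$ on $[c_*,1)$. Integrating proves \eqref{eq:reg}.
\end{proof}

To pass to caps we let the dimension grow. We will compare many sequences of sets, so it is convenient to fix a free ultrafilter on the set of dimensions. For the rest of this section, limits, $o(1)$, and the phrases ``for large $m$'' and ``with high probability'' refer to this ultrafilter.

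Let $B=(B_m)$ be a sequence of sets $B_m\subseteq\Sph$. Inclusions and unions of sequences are taken termwise, and we often omit the index $m$. For $\by\in\R^m$, $c\in\R$ and $t\ge0$, define
$$\psi_B(\by,c)=\sigma\{\bx\in B:\langle\bx,\by\rangle\ge c\},\qquad L_B(\by,t)=\frac1m\log\int_Be^{mt\langle\bx,\by\rangle}d\sigma(\bx).$$
If $\sigma(B)>0$, then $L_B$ is convex and $t$-Lipschitz in $\by$. Markov's inequality and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:basic}
\psi_B(\by,c)\le e^{m(L_B(\by,t)-tc)},\qquad\operatorname{Var}L_B(\bg,t)\le t^2/m.
\end{equation}
We attach to $B$ two exponents with values in $[-\infty,0]$:
\begin{align*}
s_B(c)&=\inf\big\{h\in\R:\PP(\psi_B(\bg,c)\ge e^{mh})\to0\big\},\\
\hat s_B(c)&=\inf_{t\ge0}\big(F_B(t)-tc\big),\qquad\text{where }F_B(t)=\lim\E L_B(\bg,t).
\end{align*}
They have the following properties.
\begin{enumerate}
\item[(a)] The function $s_B$ is nonincreasing. It equals $\lim\frac1m\log\sigma(B_m)$ for $c\le0$ and $-\infty$ for $c>1$. Moreover $s_{B\cup B'}=\max(s_B,s_{B'})$.
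\item[(b)] If $t\ge0$ and $s_B(c)\le h-tc$ for all $c\in[0,1]$, then $F_B(t)\le h$.
\item[(c)] If $\delta\ge0$ and $\PP(\psi_B(\bg,c)\ge e^{mh})\ge e^{-m(\delta+o(1))}$, then for every $c'<c-\sqrt{2\delta}$ we have $\psi_B(\bg,c')\ge e^{mh}$ with high probability.
\end{enumerate}
For (a), use $\|\bg\|\to1$ and the fact that, by symmetry, $\psi_B(\bg,0)\ge\sigma(B)/2$ with probability at least $1/2$. In (b), the hypothesis extends to all real $c$ by (a). When $\|\bg\|\le2$, the quantity $e^{mL_B(\bg,t)}$ is at most the sum of $\psi_B(\bg,c)e^{mt(c+\delta)}$ over a finite grid of mesh $\delta$ in $[-2,2]$. Thus $L_B(\bg,t)\le h+(t+2)\delta$ with high probability, and the variance bound gives (b). For (c), recall that a set of probability at least $e^{-m\delta}$ is within distance $\sqrt{2\delta}+r$ of $\bg$ with probability at least $1-e^{-mr^2/2}$ \cite{Ledoux}, and note that $\psi_B(\by',c-\|\by-\by'\|)\ge\psi_B(\by,c)$.

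The next lemma bounds the exponent $s_A$ from below by the exponents $\hat s_B$ of those subsets of $A$ that retain its intersection at a given level.

\begin{lemma}\label{L:hard}
Let $A$ be a sequence of sets, let $c_1\in[0,1)$ satisfy $s_A(c_1)>-\infty$, and let
$$\mathcal B=\{B\subseteq A:s_B(c_1)=s_A(c_1)\}.$$
Then $s_A(c)\ge\inf_{B\in\mathcal B}\hat s_B(c_2)$ whenever $0\le c<c_2<1$.
\end{lemma}

\begin{proof}
Let $h_*$ be the infimum, which we may assume finite, and fix $\delta\in(0,c_2)$. Choose $B\in\mathcal B$ and $t\ge0$ with $F_B(t)-tc_2<h_*+\delta$. Then choose $c_3\in(c_2-\delta,c_2)$ so close to $c_2$ that $F_B(t)-tc_3<h_*+\delta$. The set
$$K=\{\by\in\R^m:L_B(\by,t)\le h_*+\delta+tc_3\}$$
is convex. By \eqref{eq:basic}, it contains $\bg$ with high probability, and
\begin{equation}\label{eq:onK}
\psi_B(\by,c_3)\le e^{m(h_*+\delta)}\qquad(\by\in K).
\end{equation}
We claim that
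\begin{equation}\label{eq:claim}
a:=\lim\frac1m\log\E\big[1_K(\bg)\psi_B(\bg,c_3)\big]\ge h_*-\delta.
\end{equation}

For $\bx\in B$ and $r\in\R$, put
$$\ell_\bx(r)=\frac1m\log\PP\big(\bg\in K,\ \langle\bx,\bg\rangle\ge r\big).$$
This function is nonpositive and nonincreasing. It is also concave, since the set $\{(\by,r):\by\in K,\langle\bx,\by\rangle\ge r\}$ is convex and marginals of log-concave functions are log-concave \cite{Prekopa}. For any $B'\subseteq B$, Markov's inequality and Fubini's theorem give
\begin{equation}\label{eq:first}
s_{B'}(r)\le\lim\frac1m\log\E\big[1_K(\bg)\psi_{B'}(\bg,r)\big]=\lim\frac1m\log\int_{B'}e^{m\ell_\bx(r)}d\sigma(\bx).
\end{equation}

We now sort the points of $B$ by the slope of $\ell_\bx$. Fix $c_4\in(c_3,c_2)$ and $\Lambda>0$ with $-\Lambda(c_2-c_4)<h_*$. Let $B^\infty=\{\bx\in B:\ell_\bx(c_4)\le-\Lambda\}$. By \eqref{eq:first}, $s_{B^\infty}(c_4)\le-\Lambda$, and so $s_{B^\infty}(r)\le-\Lambda(r-c_4)$ on $[0,1]$. By (b), $\hat s_{B^\infty}(c_2)\le-\Lambda(c_2-c_4)<h_*$. Hence $B^\infty\notin\mathcal B$.

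For $\bx\in B\setminus B^\infty$, let $-\tau_\bx$ be the right derivative of $\ell_\bx$ at $c_3$. Concavity gives $0\le\tau_\bx\le\Lambda/(c_4-c_3)$. The sets
$$B^j=\{\bx\in B\setminus B^\infty:j\delta\le\tau_\bx<(j+1)\delta\}$$
thus partition $B\setminus B^\infty$ into a number of classes bounded independently of $m$. By (a), some $B^j$ belongs to $\mathcal B$. For $\bx\in B^j$ and $r\in[0,1]$, concavity gives
$$\ell_\bx(r)\le\ell_\bx(c_3)-j\delta(r-c_3)+\delta.$$
By \eqref{eq:first}, $s_{B^j}(r)\le a+\delta-j\delta(r-c_3)$ on $[0,1]$. Then (b) yields
$$h_*\le\hat s_{B^j}(c_2)\le a+\delta-j\delta(c_2-c_3)\le a+\delta,$$
which is \eqref{eq:claim}.

By \eqref{eq:onK}, the expectation in \eqref{eq:claim} is at most
$$e^{m(h_*-2\delta)}+e^{m(h_*+\delta)}\,\PP\big(\psi_B(\bg,c_3)\ge e^{m(h_*-2\delta)}\big).$$
The last probability is therefore at least $e^{-m(2\delta+o(1))}$. By (c), $s_A(c)\ge s_B(c)\ge h_*-2\delta$ for $c<c_2-\delta-2\sqrt\delta$. Let $\delta\to0$.
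\end{proof}

We can now prove Theorem~\ref{T:main}. Let $A=(A_m)$ have effective angles $\theta_m\le\pi/2$, and let $\theta=\lim\theta_m$. We will find an admissible $\kappa$ such that
\begin{equation}\label{eq:limit}
\sup_{0<\omega\le\pi/2}\big|V_{A_m}(\bY,\omega)-\sin\omega\,D(\theta,\kappa(\omega))\big|\to0\quad\text{in probability.}
\end{equation}
Suppose first that $0<\theta<\pi/2$. Put $\lambda=\sin^2\theta$ and
$$w_A(c)=\frac{e^{2s_A(c)}}{1-c^2},\qquad 0\le c<1.$$
By (a), $w_A(0)=\lambda$. The main point is that $w_A$ is $\lambda$-regular.

Fix $c_1$ with $w_A(c_1)>0$, a member $B$ of the family $\mathcal B$ in Lemma~\ref{L:hard}, and $\lambda'\in(\lambda,1)$. Thicken $B_m$ to
$$\Omega_m=\{r\sqrt m\,\bx:\bx\in B_m,\ 1-1/m\le r\le1\}.$$
The full shell has volume $(2\pi e+o(1))^{m/2}$, so for large $m$, Lemma~\ref{L:soft} applies to $\Omega_m$ with parameter $\lambda'$. Call the resulting functions $f_m$ and $w_m$. The pointwise limit $w=\lim w_m$ is $\lambda'$-regular. In polar coordinates we see that
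\begin{equation}\label{eq:shell}
|f_m(t)-\E L_B(\bg,t)|\le t/m+o(1),
\end{equation}
where the $o(1)$ does not depend on $t$. We claim that
\begin{equation}\label{eq:two}
e^{2\hat s_B(c)}\ge(1-c^2)w(c)\quad(0\le c<1),\qquad\text{and}\qquad w(c_1)\ge w_A(c_1).
\end{equation}
The first inequality follows from \eqref{eq:shell} by passing to the limit for each fixed $t$. The second follows from (a) and the value of $w_m(0)$ if $c_1=0$. If $c_1>0$, take $h<s_A(c_1)=s_B(c_1)$. The probability of the event $\psi_B(\bg,c_1)\ge e^{mh}$ has a positive limit, and on this event $L_B(\bg,t)\ge h+tc_1$ for all $t\ge0$. By \eqref{eq:basic} and Chebyshev's inequality, $\E L_B(\bg,t)\ge h+t(c_1-o(1))$, where again the $o(1)$ does not depend on $t$. With \eqref{eq:shell}, this gives $(1-c^2)w(c)\ge e^{2h}$ for $0\le c<c_1$. Letting $c\uparrow c_1$ and $h\uparrow s_A(c_1)$ proves \eqref{eq:two}.

In particular $w_A(c_1)\le\lambda'$, and hence $w_A\le\lambda$ everywhere. Combining \eqref{eq:two} with the regularity of $w$, we obtain for every $c_2\in[0,1)$
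$$\frac{e^{2\hat s_B(c_2)}}{1-c_2^2}\ge1-(1-\lambda')\cosh^2\Big(H_{\lambda'}(w_A(c_1))+(\artanh c_2-\artanh c_1)_+\Big).$$
The right side does not depend on $B$. Apply Lemma~\ref{L:hard}, and then let $c_2\downarrow c$ and $\lambda'\downarrow\lambda$. The result is
$$w_A(c)\ge1-(1-\lambda)\cosh^2\Big(H_\lambda(w_A(c_1))+(\artanh c-\artanh c_1)_+\Big),$$
which is \eqref{eq:reg} for $w_A$. When $w_A(c_1)=0$, \eqref{eq:reg} holds because $H_\lambda$ is largest at $0$. Thus $w_A$ is $\lambda$-regular.

Define $\kappa$ by $\xi(\kappa(\omega))=H_\lambda(w_A(\cos\omega))$. Then $\kappa$ is admissible. Since $\cosh\xi(\kappa)=1/\sin\kappa$, we have
\begin{equation}\label{eq:kappa}
\kappa(\omega)\ge\pi/2-\theta,\qquad w_A(\cos\omega)=D(\theta,\kappa(\omega))^2.
\end{equation}
By regularity and (a), the function $e^{s_A}$ is continuous on all of $\R$. It follows that $\psi_A(\bg,c)^{1/m}\to e^{s_A(c)}$ in probability for every $c$. Indeed, the upper bound is the definition of $s_A$, and the lower bound follows from (c), with $\delta=0$, applied at levels slightly above $c$. The convergence is uniform on bounded intervals, because the functions are monotone and their limit is continuous. Finally, take $\bY=\bg/\|\bg\|$, so that
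$$V_{A_m}(\bY,\omega)=\psi_A(\bg,\|\bg\|\cos\omega)^{1/m}.$$
Since $\|\bg\|\to1$ in probability, \eqref{eq:limit} follows.

In the two remaining cases, \eqref{eq:limit} holds with $\kappa\equiv\pi/2$. If $\theta=0$, then $V_{A_m}\le\sigma(A_m)^{1/m}\to0$. If $\theta=\pi/2$, then $V_{A_m}\le\sin\omega+o(1)$. The case already proved, applied to subsets of effective angle $\theta'<\pi/2$, gives the lower bound $(\sin^2\omega-\cos^2\theta')_+^{1/2}-o(1)$, and we let $\theta'\uparrow\pi/2$.

Because $\kappa(\omega)\ge\omega$, replacing $\theta$ by $\theta_m$ in \eqref{eq:limit} changes the supremum by at most $|\cos^2\theta-\cos^2\theta_m|^{1/2}=o(1)$. If Theorem~\ref{T:main} failed for some $\epsilon$, there would be counterexamples $A_m$ in infinitely many dimensions. Taking the ultrafilter on those dimensions would contradict \eqref{eq:limit}. \qed

\section{Proofs of Theorem~\ref{T:sharp} and Corollary~\ref{C:blow}}

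To prove Theorem~\ref{T:sharp} we use a geometric version of Derrida's random energy model \cite{Derrida}. The intersection will match its mean to exponential order down to the angle $\omega_0$, and then decay as fast as Theorem~\ref{T:main} allows.

Define $\varphi\in(0,\pi/2)$ and $\gamma\in(\varphi,\pi/2]$ by
$$\tan\varphi=\tan\theta\sin\omega_0,\qquad\cos\gamma=\cos\varphi\cos\omega_0.$$
Then $\sin\varphi=\sin\theta\sin\gamma$. Take $n=\lceil(\sin\gamma)^{-m}\rceil$ independent uniform poles $\bz_1,\dots,\bz_n$. For every small $\delta>0$,
$$n\,\sigma(\scap(\by,\gamma-\delta))\to0,\qquad\big(1-\sigma(\scap(\by,\gamma+\delta))\big)^n\to0.$$
Hence $\min_i\angle(\bz_i,\bY)\to\gamma$ in probability. By Fubini's theorem we can fix deterministic poles for which this remains true. Let
$$C_m=\bigcup_{i=1}^n\scap(\bz_i,\varphi).$$
The union bound gives $\sigma(C_m)^{1/m}\le\sin\theta+o(1)$.

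Let $\bz$ be the pole nearest to $\bY$, and project $\sigma$ onto the plane spanned by $\bz$ and $\bY$. The projection has density $\frac{m-2}{2\pi}(1-\|\mathbf v\|^2)^{(m-4)/2}$ on the unit disc. The set $\scap(\bz,\varphi)\cap\scap(\bY,\omega_0)$ is the preimage of the wedge
$$\{\mathbf v:\langle\mathbf v,\bz\rangle\ge\cos\varphi,\ \langle\mathbf v,\bY\rangle\ge\cos\omega_0\}.$$
When $\angle(\bz,\bY)=\gamma$, the vertex $\mathbf v_0$ of this wedge satisfies
$$1-\|\mathbf v_0\|^2=1-\frac{\cos^2\varphi+\cos^2\omega_0-2\cos^2\gamma}{\sin^2\gamma}=\frac{\sin^2\varphi\sin^2\omega_0}{\sin^2\gamma}=\sin^2\theta\sin^2\omega_0.$$
The interior of the wedge contains closed discs arbitrarily near $\mathbf v_0$, and each of them stays inside the wedge when the angle changes by $o(1)$. Therefore $V_{C_m}(\bY,\omega_0)\ge\sin\theta\sin\omega_0-o(1)$ with probability tending to one. The mean measure of this intersection is $\sigma(C_m)\sigma(\scap(\by,\omega_0))$, so $\sigma(C_m)^{1/m}\to\sin\theta$.

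Along any free ultrafilter, let $\kappa$ be the function constructed for $(C_m)$ in Section~\ref{S:proof}. The bound just proved shows that $\kappa(\omega_0)=\pi/2$. The distance from $\bY$ to $C_m$ tends to $\gamma-\varphi$ in probability, so \eqref{eq:kappa} and continuity give $\kappa(\omega)=\pi/2-\theta$ for $\omega\le\gamma-\varphi$. By the addition formula for $\tanh$,
\begin{align*}
\tanh\big(\xi(\omega_0)+\xi(\pi/2-\theta)\big)&=\frac{\cos\omega_0+\sin\theta}{1+\cos\omega_0\sin\theta}\\
&=\frac{\sin\gamma\cos\gamma+\sin\varphi\cos\varphi}{\sin(\gamma+\varphi)}=\cos(\gamma-\varphi).
\end{align*}
That is,
\begin{equation}\label{eq:add}
\xi(\gamma-\varphi)=\xi(\omega_0)+\xi(\pi/2-\theta).
\end{equation}
The upper bound in \eqref{eq:adm} is thus an equality for the angles $\gamma-\varphi$ and $\omega_0$, and hence for every pair of angles between them. It follows that $\kappa$ is given by \eqref{eq:ext} with $\kappa_0=\pi/2-\theta$. This function does not depend on the ultrafilter, so the convergence holds in the ordinary sense. Since $D(\theta,\cdot)$ vanishes on $(0,\pi/2-\theta]$, the theorem is proved for all $\kappa_0\le\pi/2-\theta$.

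For larger $\kappa_0$, let $d=D(\theta,\kappa_0)\le\sin\theta$. Partition the sphere into finitely many cells of diameter at most $1/m$, and let $E_m$ contain a fraction $d^m$ of each cell. Then $\sigma(E_m)=d^m$, and $V_{E_m}(\by,\omega)\to d\sin\omega$ uniformly in $\by$ and $\omega$. The sets $A_m=C_m\cup E_m$ have effective angles tending to $\theta$, and the limit of $V_{A_m}$ is the larger of the limits for $C_m$ and $E_m$. This gives \eqref{eq:ext} and proves Theorem~\ref{T:sharp}. \qed

\medskip

It remains to prove Corollary~\ref{C:blow}. The definition of $\omega_*$ can be written as
$$\xi(\omega_*)=\xi(\omega_1)-\xi(\kappa_1)+\xi(\pi/2-\theta),$$
so $\omega_*<\omega_1$. Along any free ultrafilter, the hypothesis and \eqref{eq:limit} give $\kappa(\omega_1)\ge\kappa_1$. For $\omega_*<\omega\le\omega_1$, admissibility then gives
$$\xi(\kappa(\omega))\le\xi(\kappa_1)+\xi(\omega)-\xi(\omega_1)<\xi(\pi/2-\theta).$$
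Hence $D(\theta,\kappa(\omega))>0$. As the ultrafilter was arbitrary, $\scap(\bY,\omega)$ meets $A_m$ with probability tending to one.

For sharpness, take the sets $C_m$ above with $\xi(\omega_0)=\xi(\omega_1)-\xi(\kappa_1)$. They satisfy the hypothesis, and by \eqref{eq:add} their distance from $\bY$ tends to $\gamma-\varphi=\omega_*$ in probability. \qed

\begin{thebibliography}{99}

\bibitem{AC} E. Aras and T. A. Courtade, \emph{Entropy inequalities and Gaussian comparisons}, arXiv:2206.14182.

\bibitem{BWO} Y. Bai, X. Wu, and A. \"Ozg\"ur, \emph{Information constrained optimal transport: From Talagrand, to Marton, to Cover}, arXiv:2008.10249.

\bibitem{BOW} L. P. Barnes, A. \"Ozg\"ur, and X. Wu, \emph{An isoperimetric result on high-dimensional spheres}, arXiv:1811.10533.

\bibitem{CP} S. Chewi and A.-A. Pooladian, \emph{An entropic generalization of Caffarelli's contraction theorem via covariance inequalities}, arXiv:2203.04954.

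\bibitem{CT} G. Conforti and L. Tamanini, \emph{A formula for the time derivative of the entropic cost and applications}, arXiv:1912.10555.

\bibitem{CFM} T. A. Courtade, M. Fathi, and D. Mikulincer, \emph{Stochastic proof of the sharp symmetrized Talagrand inequality}, C. R. Math. Acad. Sci. Paris \textbf{362} (2024).

\bibitem{Derrida} B. Derrida, \emph{Random-energy model: An exactly solvable model of disordered systems}, Phys. Rev. B \textbf{24} (1981), 2613--2626.

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory \textbf{51} (2005), 1261--1282.

\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, \emph{Estimation in Gaussian noise: Properties of the minimum mean-square error}, IEEE Trans. Inform. Theory \textbf{57} (2011), 2371--2385.

\bibitem{Ledoux} M. Ledoux, \emph{The concentration of measure phenomenon}, American Mathematical Society, 2001.

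\bibitem{Leonard} C. L\'eonard, \emph{A survey of the Schr\"odinger problem and some of its connections with optimal transport}, Discrete Contin. Dyn. Syst. \textbf{34} (2014), 1533--1574.

\bibitem{LMSY} S. Liu, S. Mohanty, T. Schramm, and E. Yang, \emph{Testing thresholds for high-dimensional sparse random geometric graphs}, arXiv:2111.11316.

\bibitem{Prekopa} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{WBO} X. Wu, L. P. Barnes, and A. \"Ozg\"ur, \emph{``The capacity of the relay channel'': Solution to Cover's problem in the Gaussian case}, IEEE Trans. Inform. Theory \textbf{65} (2019), 255--275.

\end{thebibliography}

\end{document}
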